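\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\ind}{\mathbb{I}}
\newcommand{\wto}{\overset{w}{\rightarrow}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\cS}{\mathcal{S}_\alpha}

\begin{document}

\begin{center}
{\Large OPTIMAL BOOTSTRAP TESTS UNDER\\[1mm] NON-STATIONARY VOLATILITY WITH LEVERAGE}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies tests on the conditional mean of a time series whose volatility is random, non-stationary and free to respond to past shocks. Boswijk, Cavaliere, Georgiev and Rahbek (2021) proved that the wild bootstrap is valid in the absence of such leverage effects, and asked how to bootstrap when they are present. We answer this question for null hypotheses that specify the conditional mean, such as the location and unit root hypotheses, and we determine the highest local power that a valid test can have. Our procedure is a sequential bootstrap, which averages distribution functions over the signs of future shocks and quantile functions over future volatility. Its $p$-value is asymptotically uniform for every statistic and every form of leverage, even if the volatility model used to compute it is wrong. Applied to a likelihood ratio, it attains the asymptotic power envelope of all tests that control size under leverage. For tests with exact asymptotic size, this envelope already binds in a standard stochastic volatility model with a known non-zero correlation and an unknown drift. In the location model we also find the exact cost of robustness. If the information in the sample is known in advance up to a factor $R$, the worst-case efficiency of the best robust test, relative to the wild bootstrap with GLS weights, is $1/(1+\frac14\log R)$.

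\medskip\noindent\textsc{Keywords:} Bootstrap; Leverage; Non-stationary stochastic volatility; Power envelope; Unit root.

\medskip\noindent\textsc{JEL Classification:} C12, C22.
\end{abstract}

\section{Introduction}

This paper is about testing hypotheses on the conditional mean when volatility is persistent and depends on past shocks. Both features are typical of financial returns, and together they invalidate the standard tool for heteroskedastic time series, the wild bootstrap.

Asymptotic theory under persistent stochastic volatility was developed by Hansen (1995) and Cavaliere and Taylor (2009). Boswijk, Cavaliere, Georgiev and Rahbek (2021), henceforth BCGR, showed that the wild bootstrap then has a random limit distribution. Building on Cavaliere and Georgiev (2020), they proved that it is valid conditionally on the volatility path, under an assumption that excludes leverage. They found that it fails under leverage, and they left open how to bootstrap in that case.

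The difficulty is that, under leverage, the volatility path carries information about the shocks. It cannot be held fixed while the shocks are redrawn. Nor can the feedback from shocks to volatility be learned in general, since a persistent process is observed along a single path.

Particular statistics can be made pivotal by a time change or by rescaling with estimated volatility. See Choi, Jacewitz and Park (2016) and Ibragimov, Kim and Skrobotov (2024) for predictive regressions, and Beare (2018) for unit roots under deterministic volatility. These constructions do not say how much power they give up. The power envelopes of Boswijk (2005) and Boswijk and Zu (2018) treat the volatility path as given. To our knowledge, neither the envelope of tests that are valid under leverage nor a test attaining it has been available.

We provide both, for null hypotheses under which the errors are observed. There are four results.
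\begin{enumerate}
\item[(i)] Every test that controls size under leverage is asymptotically dominated by one whose conditional rejection probability does not react to news about volatility. This gives an upper bound on power (Theorem 1).
\item[(ii)] A \emph{sequential bootstrap} gives an asymptotically uniform $p$-value for any statistic, under BCGR's assumptions with the no-leverage condition deleted. The size error has an explicit finite-sample bound (Theorem 2).
\item[(iii)] The sequential bootstrap attains the upper bound, which is therefore the power envelope (Theorem 3 and Corollary 1). This is a Neyman--Pearson lemma for the infinite-dimensional null hypothesis generated by leverage.
\item[(iv)] In the location model, the locally best robust test and its exact worst-case efficiency can be computed (Theorem 4).
\end{enumerate}

We borrow several ideas. The upper bound rests on the superhedging theorem of El Karoui and Quenez (1995) and Kramkov (1996). The link between hedging and the Neyman--Pearson lemma is due to F\"ollmer and Leukert (1999). Preserving conditional rejection probabilities and combining $p$-values recursively are principles of adaptive clinical trials; see Brannath, Posch and Bauer (2002), M\"uller and Sch\"afer (2004) and, for optimal two-stage rules, Brannath and Bauer (2004). Level crossings were used to test the martingale property by Takeuchi, Takemura and Kumon (2009) and Jones and Rolls (2011). What we add is the recursion that solves the optimal testing problem, the proof that it remains valid and optimal for general martingale difference errors, and the sharp efficiency results.

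\subsection*{Structure of the paper}

Section 2 sets out the model. Section 3 describes the tests that are valid under leverage. Section 4 introduces the sequential bootstrap and contains the main results. Section 5 computes the price of robustness, and Section 6 concludes. Proofs are in the Appendix.

\subsection*{Notation}

Weak convergence is written $\wto$, and $\mathcal D_k$ is the Skorokhod space of $\mathbb R^k$-valued paths on $[0,1]$. Time integrals without limits run over $[0,1]$, and $\|\cdot\|$ is the norm of $L^2[0,1]$. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal cdf, and $\zeta_\alpha:=\Phi^{-1}(1-\alpha)$. Quantile functions are left-continuous, and are extended by continuity to $0$ and $1$.

\section{Set-up and preliminaries}

\subsection{Model and hypotheses of interest}

The data are $y=(y_1,\dots,y_n)$, and the null hypothesis is $y_t=\sigma_tz_t$ with $\sigma_t>0$. All variables may form triangular arrays. Put $B_n(u):=n^{-1/2}\sum_{t\le nu}z_t$ and $\sigma^{(n)}(u):=\sigma_{(\lfloor nu\rfloor+1)\wedge n}$. We use the first two assumptions of BCGR.

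\begin{assumption}
With $\mathcal F_t$ generated by $z_1,\dots,z_t$ and $\sigma_1,\dots,\sigma_{t+1}$, we have $E(z_t|\mathcal F_{t-1})=0$ and $E(z_t^2|\mathcal F_{t-1})=1$.
\end{assumption}

\begin{assumption}
$(\sigma^{(n)},B_n)\wto(\sigma,B)$ in $\mathcal D_2$, where $B$ is a standard Brownian motion and $\inf_u\sigma(u)>0$ a.s.
\end{assumption}

Nothing else is assumed about the dependence of volatility on past shocks. Under these assumptions, Lemma 1 of BCGR states that, in $\mathcal D_2$,
\begin{equation}\label{fclt}
Z_n(u):=\Big(n^{-1/2}\sum_{t\le nu}y_t,\ n^{-1}\sum_{t\le nu}y_t^2\Big)\wto Z(u):=\Big(\int_0^u\sigma\dd B,\ \int_0^u\sigma^2\dd s\Big).
\end{equation}
We write $Z_n=(M_n,U_n)$ and $Z=(M,V)$.

\medskip\noindent\textsc{Example 1 (location).} To test that a series $Y_t$ has mean $\mu_0$, set $y_t=Y_t-\mu_0$. Local alternatives are
\begin{equation}\label{alt}
y_t=n^{-1/2}c\,g_t+\sigma_tz_t
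\end{equation}
with $g_t=1$.

\medskip\noindent\textsc{Example 2 (unit root).} In the model $Y_t=(1+c/n)Y_{t-1}+\sigma_tz_t$ with $Y_0=0$, set $y_t=Y_t-Y_{t-1}$. The null hypothesis is $c=0$, and (\ref{alt}) holds with $g_t=M_n((t-1)/n)$.\hfill$\square$

\subsection{Non-stationary volatility with leverage}

Let $\mathbb F=\{\mathcal F(u)\}$ be the usual augmentation of the filtration of $(\sigma,B)$. It is also the augmented filtration of $Z$, because $\sigma^2$ is the right derivative of $V$ and $B=\int_0^\cdot\sigma^{-1}\dd M$.

A \emph{limit model} is a law $Q$ of $(\sigma,B)$ under which $B$ is an $\mathbb F$-Brownian motion and $\sigma$ is c\`adl\`ag, continuous at $u=1$ and a.s.\ bounded away from zero. The limit in Assumption 2 is a limit model, since the martingale property of the $L^2$-bounded processes $B_n$ passes to the limit. Conversely, a limit model defines the data generating process (DGP)
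\[
\sigma_t=\sigma((t-1)/n),\qquad z_t=n^{1/2}\{B(t/n)-B((t-1)/n)\},
\]
which we call the \emph{Gaussian DGP sampled from $Q$}. It satisfies Assumptions 1--2, and $Z_n\to Z$ uniformly in probability.

\medskip\noindent\textsc{Example V.1 (correlated stochastic volatility).} Fix $\nu>0$ and $|\rho|<1$, and put $\bar\rho:=(1-\rho^2)^{1/2}$. Let
\[
\sigma=e^{\nu X},\qquad X(u)=\int_0^ub\dd s+B_\eta(u),\qquad B=\rho B_\eta+\bar\rho B^\perp .
\]
Here $B_\eta$ and $B^\perp$ are Brownian motions, and $B^\perp$ is independent of $(X,B_\eta)$. The drift $b$ is a predictable functional of $X$ of at most linear growth, for instance a mean reversion term.

\medskip\noindent\textsc{Example V.2 (near-integrated GARCH).} In the GARCH model with a diffusion limit (Nelson, 1990), skewed innovations make the limiting volatility correlated with $B$. This is the design in which the wild bootstrap fails in BCGR's simulations.\hfill$\square$

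\subsection{Tests and local alternatives}

A test is a sequence of functions $\phi_n:\mathbb R^n\to[0,1]$, giving the probability of rejection. It is \emph{robust} if $\limsup E\phi_n\le\alpha$ for the Gaussian DGP sampled from every limit model. It is \emph{exact} if $E\phi_n\to\alpha$ for all these DGPs. Requiring this only for Gaussian DGPs makes our upper bounds stronger.

A \emph{local alternative to $Q$} is a sequence of laws of $y$ whose densities $L_n(y)$, relative to the Gaussian DGP sampled from $Q$, converge in $L^1(Q)$ to some $L$. Mixtures over $c$ are allowed, and $Q$ may itself be a mixture of volatility models.

\medskip\noindent\textsc{Examples 1 and 2 (cont'd).} Under Example V.1, (\ref{alt}) is a local alternative with
\begin{equation}\label{LR}
L=\exp\Big\{\frac c{\bar\rho}\int\frac g\sigma\dd B^\perp-\frac{c^2}{2\bar\rho^2}\int\frac{g^2}{\sigma^2}\dd u\Big\},
\end{equation}
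where $g=1$ in Example 1 and $g=M$ in Example 2. The same holds for any $\sigma$ independent of $B$, with $\bar\rho=1$ and $B^\perp=B$. See Appendix A.1.\hfill$\square$

\section{Valid tests under leverage}

\subsection{Failure of the wild bootstrap}

In Example 1, the right-tailed wild bootstrap test rejects in the limit when $M(1)>\zeta_\alpha V(1)^{1/2}$. Let $\sigma=1$ until the first time $u\ge\eta$ at which $B(u)\ge(|\zeta_\alpha|+1)u^{1/2}$, and let $\sigma=\epsilon$ afterwards. By the law of the iterated logarithm at zero, the rejection probability tends to one as $\epsilon\to0$ and then $\eta\to0$. A single volatility break is thus enough to make the size equal to one.

\subsection{An upper bound on power}

In this example the fall in volatility changes the conditional probability of rejection, and it is timed so that the change is upward. This suggests considering tests whose conditional rejection probability moves only with the shocks.

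Given a limit model $Q$, let $\cS$ be the set of terminal values $\psi=\psi(1)$ of processes
\begin{equation}\label{S}
\psi(u)=\alpha+\int_0^uH\dd M,\qquad H\text{ predictable},\qquad 0\le\psi(u)\le1\text{ for all }u .
\end{equation}
For an integrable $\mathcal F(1)$-measurable $\tau$, define
\[
\Pi_\alpha(\tau):=\sup_{\psi\in\cS}E_Q(\tau\psi).
\]
Evaluate a test $\phi_n$ at the Gaussian DGP sampled from $Q$. By weak$^*$ compactness, every subsequence has a further subsequence along which $E_Q(D\phi_n)\to E_Q(D\phi)$ for all $D\in L^1(Q)$, for some $\phi$ with values in $[0,1]$. We call $\phi$ a \emph{limit} of the test.

\begin{theorem}
Let $\phi$ be a limit of $\phi_n$ under $Q$.
\begin{enumerate}
\item[(a)] If $\phi_n$ is robust, then $\phi\le\psi$ for some $\psi\in\cS$. If $\phi_n$ is exact, then $\phi\in\cS$.
\item[(b)] Let $Q$ be as in Example V.1, with $\rho\ne0$. Suppose only that $E\phi_n\to\alpha$ for the Gaussian DGPs of that example with the same $(\nu,\rho)$ and any bounded drift $b$. Then $\phi\in\cS$.
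\end{enumerate}
In both cases $\limsup E_Q(L_n\phi_n)\le\Pi_\alpha(L)$ for every local alternative to $Q$.
\end{theorem}

\begin{remark}
Part (b) shows that the bound is not an artefact of exotic volatility processes. For exact tests, a known correlation $\rho\neq0$, however small, and an unknown drift already impose the restriction (\ref{S}). Part (b) fails at $\rho=0$, where the wild bootstrap is valid.
\end{remark}

\section{The sequential bootstrap}

\subsection{The algorithm}

The inputs are a bounded measurable statistic $\tau_n:\mathbb R^n\to\mathbb R$, large values of which speak against the null, a threshold $\delta\in(0,1]$, and a \emph{working model}. The working model is any law for $y$, chosen before seeing the data. It need not be correct.

\medskip\noindent\textsc{Step 1 (blocks and signs).} Put $T_0:=0$ and
\[
T_k:=n\wedge\min\{t>T_{k-1}:|M_n(t/n)-M_n(T_{k-1}/n)|\ge\delta\},
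\]
and let $N$ be the first $k$ with $T_k=n$. Let $d_k:=M_n(T_k/n)-M_n(T_{k-1}/n)$, and let $\bar d_k$ be $d_k$ truncated to $[-\delta,\delta]$. Define the \emph{sign} $e_k\in\{-1,1\}$ by
\[
P(e_k=1|y)=(1+\bar d_k/\delta)/2 .
\]
Thus $e_k=\mathrm{sgn}(d_k)$ for $k<N$, and only the last sign can be random given the data. The \emph{history} after $k$ blocks is $h_k:=(y_1,\dots,y_{T_k})$, and $h_0$ is empty. A history is \emph{terminal} if it has length $n$.

Let $\kappa(\cdot|h,e)$ be the law, under the working model, of the next history given the current history $h$ and the next sign $e$. We take a version that is defined for all non-terminal $h$ and both signs, and that always appends one block to $h$. Since the block sum is approximately $e\delta$, the kernel $\kappa$ describes how long the block lasts and what it reveals about future volatility.

\medskip\noindent\textsc{Step 2 (bootstrap distributions).} For terminal $h$, let $F_h$ be the cdf of the point mass at $\tau_n(h)$. For the other histories, by induction on the number of remaining observations, set
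\begin{equation}\label{rec}
q_{h,e}(a):=\int q_{h'}(a)\,\kappa(\mathsf dh'|h,e),\qquad F_h:=\tfrac12(F_{h,1}+F_{h,-1}).
\end{equation}
Here $q_h$ is the quantile function of $F_h$, and $F_{h,e}$ is the cdf with quantile function $q_{h,e}$.

\medskip\noindent\textsc{Step 3 ($p$-value).} Draw independent $U(0,1)$ variables $\xi_0,\xi_1,\dots$, and put $r_N:=\xi_N$. For $k=N,\dots,1$, set
\[
v_k:=q_{h_{k-1},e_k}(r_k),\qquad r_{k-1}:=(1-\xi_{k-1})F_{h_{k-1}}(v_k-)+\xi_{k-1}F_{h_{k-1}}(v_k).
\]
The $p$-value is $p_n^*:=1-r_0$, and the test rejects when $p_n^*\le\alpha$.

\medskip
An ordinary model-based bootstrap would average cdfs in both parts of (\ref{rec}). Averaging \emph{quantiles} in the first part gives all volatility scenarios the same conditional level. The working probabilities of these scenarios then affect power but not size.

Call a law of the sequence $(e_k,h_k)_{k\le N}$ \emph{fair} if each sign is a fair coin given all earlier signs and histories. Let $E^*$ denote expectation under the fair law with kernel $\kappa$.

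\begin{lemma}
\begin{enumerate}
\item[(a)] Under every fair law, $p_n^*$ is exactly $U(0,1)$.
\item[(b)] Let $A_k=\alpha+\sum_{j\le k}\gamma_je_j$ take values in $[0,1]$, where $\gamma_j$ is a function of $(e_i,h_i)_{i<j}$. Then
\[
E^*(\tau_nA_N)\le\int_{1-\alpha}^1q_{h_0}(a)\dd a=E^*\big(\tau_n\ind\{p_n^*\le\alpha\}\big).
\]
\end{enumerate}
\end{lemma}

Part (b) solves a discrete version of the problem defining $\Pi_\alpha$, at all levels simultaneously.

\subsection{Main results}

The signs of the actual data are not exactly fair, because the partial sums overshoot the threshold. The effect is controlled by
\[
\ell_n:=\inf_{\eta>0}\Big\{\eta+n^{-1/2}\sum_{t=1}^nE\big(|z_t|\ind\{|z_t|>\eta n^{1/2}\}\big)\Big\}.
\]

\begin{theorem}[Validity]
For any statistic and any working model, any DGP satisfying Assumption 1, and any $C\ge1$,
\begin{equation}\label{bound}
\sup_{a\in[0,1]}|P(p_n^*\le a)-a|\le P\big(\max_{t\le n}\sigma_t>C\big)+C^3\ell_n/\delta^3 .
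\end{equation}
Under Assumptions 1--2, $\ell_n\to0$, and $p_n^*\wto U(0,1)$ for every fixed $\delta$. If also $\sup_{n,t}E|z_t|^p<\infty$ for some $p>2$, then $\ell_n=O(n^{1/p-1/2})$, and $p_n^*\wto U(0,1)$ for $\delta=1/\log n$ as well.
\end{theorem}

The theorem requires no symmetry of the innovations, no smoothness of the volatility and no continuity of the statistic. Validity alone says nothing about how well the test uses the statistic, however. For that we need conditions, which concern only the inputs chosen by the econometrician.

\begin{assumption}
The working model satisfies Assumptions 1--2 with limit model $Q$. Under it:
\begin{enumerate}
\item[(a)] $(Z_n,\tau_n)\wto(Z,\tau)$ for an $\mathcal F(1)$-measurable $\tau$, and $\tau_n$ is uniformly integrable;
\item[(b)] $\sigma_t\le C_n$ and $\sup|\tau_n|\le C_n$ for constants $C_n\ge1$, and the threshold satisfies $\delta_n\to0$ and $C_n^4\ell_n/\delta_n^3\to0$.
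\end{enumerate}
\end{assumption}

Capping volatility at a slowly diverging $C_n$ does not change the limit model. By (\ref{fclt}), part (a) covers every bounded and a.s.\ continuous functional of $Z_n$.

\begin{theorem}[Optimality]
Let Assumption 3 hold. Then, under the working model and for every $\alpha\in(0,1)$,
\[
\liminf_{n\to\infty}E\big(\tau_n\ind\{p_n^*\le\alpha\}\big)\ge\Pi_\alpha(\tau).
\]
\end{theorem}

When $\tau_n$ is a likelihood ratio, the left-hand side is the limiting power. Theorems 1--3 then give the power envelope.

\begin{corollary}[Power envelope]
Let $Q$ be any limit model, and let $L_n\to L$ be any local alternative to $Q$. As working model, take the Gaussian DGP sampled from $Q$ with volatility capped at $\log n$. Let $\tau_n=L_n\wedge K_n$, where $K_n\le\log n$, $K_n\to\infty$ and $K_nQ(\sup_u\sigma(u)>\log n)\to0$.
\begin{enumerate}
\item[(a)] With $\delta=1/\log n$, the sequential bootstrap test is exact and its power converges to $\Pi_\alpha(L)$. No robust test has higher limiting power.
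\item[(b)] For every $\epsilon>0$ there is a fixed $\delta$ for which $\liminf$ of the power is at least $\Pi_\alpha(L)-\epsilon$. This test has asymptotic size $\alpha$ under Assumptions 1--2 alone.
\end{enumerate}
\end{corollary}

The next result identifies a case in which the protection against leverage leaves the decision unchanged.

\begin{corollary}
Let Assumption 3 hold, and suppose that under $Q$ the volatility is adapted to the augmented filtration of $B$. Let $Q(\tau>t_\alpha)=\alpha$ and $Q(\tau=t_\alpha)=0$. Then, under the working model, the events $\{p_n^*\le\alpha\}$ and $\{\tau_n>t_\alpha\}$ differ with probability tending to zero.
\end{corollary}

\begin{remark}
The proofs of Lemma 1(a) and Theorem 2 use only the second equation in (\ref{rec}). The pair $F_{h,\pm1}$ can be replaced by any approximation with bounded support that depends on $h$ and on independent simulation noise. Numerical error in the first equation can cost power, but it does not affect (\ref{bound}).
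\end{remark}

\begin{remark}
Suppose that $\kappa(\cdot|h,e)$ is a point mass, that is, a forecast of the next block. Then $F_{h,e}$ is an ordinary bootstrap distribution, which keeps the past and draws Rademacher signs for the forecast blocks. Step 3 needs $2N$ such distributions. If every forecast is realized, then $v_k=\tau_n$ for all $k$, and $p_n^*$ is the usual randomized bootstrap $p$-value. In general, Step 3 recalibrates after each forecast error.
\end{remark}

\subsection{Examples revisited}

\noindent\textsc{Example 1 (cont'd).} Theorem 2 applies to any bounded monotone transformation of the sample mean or its $t$-ratio. In particular, it restores validity in Example V.2, and under the volatility break of Section 3.1.

\medskip\noindent\textsc{Example 2 (cont'd).} The same holds for the Dickey--Fuller statistics. If volatility is deterministic and the working model has the same limit, Corollary 2 shows that the test agrees asymptotically with the test using the true critical value, and hence with the wild bootstrap. Corollary 1, with $L$ as in (\ref{LR}), gives point-optimal unit root tests among all tests that are robust to leverage.\hfill$\square$

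\section{The price of robustness}

How much power is lost by guarding against leverage when there is none? We answer this for Example 1. Let $\sigma$ be independent of $B$, and let $\mathbb G=\{\mathcal G(u)\}$ be the usual augmentation of its filtration. The score and the information are
\[
s:=\int\sigma^{-1}\dd B,\qquad I:=\int\sigma^{-2}\dd u .
\]
We assume $EI^{1/2}<\infty$. The likelihood ratio is $L_c=\exp(cs-c^2I/2)$, and we consider $c>0$.

Among tests of size $\alpha$ conditionally on $\sigma$, the most powerful one rejects when $s>\zeta_\alpha I^{1/2}$. This is the limit of the wild bootstrap test based on the GLS estimator with known weights. Its power has slope $\Phi'(\zeta_\alpha)EI^{1/2}$ at $c=0$. Define the efficiency $\mathrm{eff}(Q)$ as the squared ratio of the slope of $c\mapsto\Pi_\alpha(L_c)$ at zero to this benchmark.

\begin{theorem}
\begin{enumerate}
\item[(a)] The right derivative of $\Pi_\alpha(L_c)$ at $c=0$ is $\Pi_\alpha(s)=\Phi'(\zeta_\alpha)\Gamma$, where
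\[
\Gamma:=\sup\Big\{E\int\frac w\sigma\dd u:\ w\text{ is }\mathbb G\text{-predictable and }\|w\|\le1\text{ a.s.}\Big\}.
\]
Hence $\mathrm{eff}(Q)=\Gamma^2/(EI^{1/2})^2$. It equals one if and only if $I$ is $\mathcal G(0)$-measurable.
\item[(b)] Suppose that $1/\sigma(u)=m(u)\mathcal N(u)$, with $m$ deterministic and $\mathcal N$ a positive $\mathbb G$-martingale with mean one. Then $\Gamma=\|m\|$, and the slope is attained by rejecting when $\int m\sigma^{-1}\dd M>\zeta_\alpha\|m\|$.
\item[(c)] For every $R>1$, over all such models $Q$ with $1\le I\le R$ a.s.,
\[
\inf_Q\mathrm{eff}(Q)=\frac1{1+\frac14\log R}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) covers log-volatility with independent increments and suitable exponential moments, for example the diffusion limit of integrated GARCH. In these models the best robust test weights $y_t$ by a deterministic function of time divided by $\sigma_t$. The GLS weight $\sigma_t^{-2}$ is no longer optimal.
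\end{remark}

\begin{remark}
After rescaling, part (c) applies to any range $I_0\le I\le RI_0$. The efficiency is $0.85$ for $R=2$, $0.63$ for $R=10$ and $0.46$ for $R=100$. The proof gives one weighting rule that achieves the bound for all $Q$. The worst case is a single upward volatility break at a random date. Logarithmic losses of a similar kind arise in online trading (El-Yaniv, Fiat, Karp and Turpin, 2001).
\end{remark}

\begin{remark}
The dependence of the optimal test on a working model cannot be removed. Each deterministic volatility path has efficiency one. A test attaining the benchmark at two paths would attain it at their mixture. By part (a), this is impossible if the paths agree initially and have different $I$.
\end{remark}

\section{Conclusions}

When the null hypothesis specifies the conditional mean, bootstrap inference is possible under arbitrary leverage. One averages quantiles, rather than probabilities, over future volatility. The resulting test is valid whatever the true volatility process, and it is most powerful among robust tests at the working model.

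The results have three limits. First, they do not cover unknown mean parameters under the null, as in CUSUM tests or unit root tests with a linear trend. Second, the envelope is derived under Gaussian innovations, although validity does not need them. Third, (\ref{rec}) is a dynamic programme, whose cost depends on the dimension of the state of the working model and the statistic. We have not studied its numerical implementation or its behaviour in simulations.

\appendix
\section{Proofs}

\subsection{The likelihood ratio (\ref{LR})}

Given $\sigma$ and the earlier observations, $y_t$ is Gaussian with variance $\bar\rho^2\sigma_t^2$, and the alternative shifts its mean by $n^{-1/2}cg_t$. The likelihood ratio $L_n'$ of $(\sigma,y)$ is therefore (\ref{LR}) with the integrals replaced by left-point sums. Hence $L_n'\to L$ in probability.

Given $\sigma$, the process $g/\sigma$ is Gaussian with bounded mean and variance. Novikov's condition thus holds conditionally on short intervals, and $EL=1$. By Scheff\'e's lemma, $L_n'\to L$ in $L^1$. Finally, $L$ is an $L^1$-limit of bounded continuous functions of $Z$, and $Z_n\to Z$ in probability. So $L_n=E(L_n'|y)\to L$ in $L^1$.\qed

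\subsection{Proof of Theorem 1}

(a) Let $Q'$ be equivalent to $Q$, with $M$ a local martingale under $Q'$. By L\'evy's theorem, $B=\int_0^\cdot\sigma^{-1}\dd M$ is an $\mathbb F$-Brownian motion under $Q'$, so $Q'$ is a limit model. The Gaussian DGP sampled from $Q'$ consists of the same functions of $(\sigma,B)$ as before. Taking $D=\mathsf dQ'/\mathsf dQ$ in the definition of $\phi$, robustness gives $E_{Q'}\phi\le\alpha$.

We use the superhedging theorem (El Karoui and Quenez, 1995; Kramkov, 1996) in the following form. Let $M$ be a continuous local martingale in a filtration satisfying the usual conditions, with trivial initial $\sigma$-field. Let $\phi\ge0$ satisfy $E_{Q'}\phi\le\alpha$ for all equivalent $Q'$ under which $M$ is a local martingale. Then there is a predictable $H$ such that $\alpha+\int_0^uH\dd M$ is non-negative for all $u$ and is at least $\phi$ at $u=1$.

If $\mathcal F(0)$ is not trivial, we apply this on $[-1,1]$, with $M=0$ and trivial $\sigma$-fields before time $0$. Stopping the integral process when it first reaches $1$ gives $\psi\in\cS$ with $\psi\ge\phi$. A bounded local martingale is a martingale, so $E_Q\psi=\alpha$. If the test is exact, then also $E_Q\phi=\alpha$, and $\phi=\psi$.

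(b) Write $Q_b$ for the model with drift $b$. Under $Q_0$, the process $W:=(X-\rho B)/\bar\rho$ is a Brownian motion independent of $B$, and $\mathbb F$ is the filtration of $(B,W)$. By Girsanov's theorem, with $\lambda=b/\bar\rho$,
\[
\frac{\mathsf dQ_b}{\mathsf dQ_0}=\exp\Big(\int\lambda\dd W-\tfrac12\int\lambda^2\dd u\Big).
\]
All these laws are equivalent, so they share the limits $\phi$ and the set $\cS$. We work under $Q_0$. By hypothesis, $E_{Q_b}\phi=\alpha$ for every bounded $b$.

Fix $0=u_0<\dots<u_J<u'\le1$, and an event $G$ determined by $X$ on $[0,u_J]$. Let $\lambda$ equal a constant $\lambda_j$ on $(u_{j-1},u_j]$, equal $\theta\ind_G$ on $(u_J,u']$, and vanish afterwards. Differentiating $E_{Q_b}\phi=\alpha$ at $\theta=0$ gives
\[
E\Big[K\,\ind_G\exp\Big(\sum_j\lambda_j\{W(u_j)-W(u_{j-1})\}\Big)\Big]=0,\qquad K:=E[\phi\{W(u')-W(u_J)\}|\mathcal F(u_J)].
\]
The constants $\lambda_j$ and the partition of $[0,u_J]$ are arbitrary. By uniqueness of Laplace transforms, $E(K\ind_G\ind_{G'})=0$ for every event $G'$ determined by $W$ on $[0,u_J]$. Since $\rho\ne0$, the processes $X$ and $W$ together determine $B$. The sets $G\cap G'$ therefore generate $\mathcal F(u_J)$, and $K=0$.

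By It\^o's representation theorem, $\phi=\alpha+\int H_1\dd B+\int H_2\dd W$, and then $K=E(\int_{u_J}^{u'}H_2\dd u|\mathcal F(u_J))$. So $H_2$ is orthogonal to all predictable step processes, and $H_2=0$. Thus $E(\phi|\mathcal F(u))$ has the form (\ref{S}) with $H=H_1/\sigma$.

For the last claim, note that $E(L_n\phi_n)=E(L\phi_n)+o(1)$. Take a limit $\phi$ along a subsequence attaining the $\limsup$, and use $L\ge0$.\qed

\subsection{Proof of Lemma 1}

Let $\mathcal H_k$ be generated by $(e_j,h_j)_{j\le k\wedge N}$. We use a standard fact (R\"uschendorf, 2009). If $v$ has cdf $F$ and quantile function $q$, and $\xi$ is an independent $U(0,1)$ variable, then $r=(1-\xi)F(v-)+\xi F(v)$ is $U(0,1)$ and $q(r)=v$ a.s.

(a) We show by backward induction on $k\le n$ that, on $\{N\ge k\}$, $r_k$ is uniform given $\mathcal H_k$. On $\{N=k\}$ this holds by definition. On $\{N>k\}$, $r_{k+1}$ is uniform given $\mathcal H_{k+1}$. So $v_{k+1}$ has cdf $F_{h_k,e_{k+1}}$ given $(\mathcal H_k,e_{k+1})$. As the sign is fair, $v_{k+1}$ has cdf $F_{h_k}$ given $\mathcal H_k$. Hence $r_k$ is conditionally uniform, and
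\begin{equation}\label{inv}
v_{k+1}=q_{h_k}(r_k)\quad\text{a.s.}
\end{equation}
The case $k=0$ is the claim.

(b) We first show, again by backward induction, that $E^*(\tau_n|\mathcal H_k,r_k)=q_{h_k}(r_k)$ on $\{N\ge k\}$. On $\{N=k\}$ both sides equal $\tau_n$. On $\{N>k\}$, the pair $(r_{k+1},\xi_k)$ is independent of $\mathcal H_{k+1}$, and $\xi_k$ is independent of the data, the signs and $r_{k+1}$. The induction hypothesis, (\ref{rec}) and (\ref{inv}) give
\[
E^*(\tau_n|\mathcal H_k,e_{k+1},r_{k+1},\xi_k)=\int q_{h'}(r_{k+1})\,\kappa(\mathsf dh'|h_k,e_{k+1})=v_{k+1}=q_{h_k}(r_k).
\]
Since $r_k$ is a function of the conditioning variables, the induction is complete. The case $k=0$ gives the equality in (b).

For the inequality, define for $a\in[0,1]$
\[
G_h(a):=\int_{1-a}^1q_h(x)\dd x=\inf_{t\in\mathbb R}\Big\{at+\int(v-t)^+\dd F_h(v)\Big\},
\]
and define $G_{h,e}$ in the same way from $F_{h,e}$. The first expression and (\ref{rec}) give $G_{h,e}(a)=\int G_{h'}(a)\kappa(\mathsf dh'|h,e)$. The second expression, with a common $t$ for both signs, gives
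\[
\tfrac12\{G_{h,1}(a+\gamma)+G_{h,-1}(a-\gamma)\}\le G_h(a)\qquad\text{whenever }a\pm\gamma\in[0,1].
\]
Therefore $G_{h_k}(A_k)$, stopped at $N$, is a bounded supermartingale under $E^*$. It starts at $G_{h_0}(\alpha)$ and ends at $\tau_nA_N$.\qed

\subsection{Proof of Theorem 2}

Let $O_n:=\sum_{k\le N}|d_k-\bar d_k|$ be the total overshoot. For a DGP $P$, let $P^\circ$ be the fair law whose kernel is computed from $P$ as in Step 1.

\begin{lemma}
Under Assumption 1 with $\sigma_t\le C$ and $C\ge1$, we have $EO_n\le C^3\ell_n/\delta^2$. The total variation distance between $P^\circ$ and the law of $(e_k,h_k)_{k\le N}$ under $P$ is at most $C^3\ell_n/\delta^3$.
\end{lemma}

\begin{proof}
By optional sampling, the $d_k$ are martingale differences and $E\sum_kd_k^2=EM_n(1)^2\le C^2$. The expected number of blocks with $|d_k|\ge\delta$ is thus at most $C^2/\delta^2$. Only these blocks contribute to $O_n$. For each of them and any $\eta>0$,
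\[
|d_k-\bar d_k|\le n^{-1/2}|y_{T_k}|\le C\eta+Cn^{-1/2}|z_{T_k}|\ind\{|z_{T_k}|>\eta n^{1/2}\}.
\]
Summing, taking expectations and minimizing over $\eta$ gives the first claim.

On $\{N\ge k\}$ we have $E(d_k|\mathcal H_{k-1})=0$, and therefore $E(e_k|\mathcal H_{k-1})=\delta^{-1}E(\bar d_k-d_k|\mathcal H_{k-1})$. Construct the two laws together, one block at a time. While they agree, couple the next signs maximally. If these also agree, draw a common next history from the common kernel. The probability that the first disagreement occurs at step $k$ is at most $\frac12E[\,|E(e_k|\mathcal H_{k-1})|\ind\{N\ge k\}]$. These bounds sum to at most $EO_n/(2\delta)$.
\end{proof}

Replace $\sigma_t$ by $\sigma_t\wedge C$. This preserves Assumption 1, and it changes the data only if $\max_t\sigma_t>C$. Lemma 2 and Lemma 1(a) now give (\ref{bound}).

Under Assumptions 1--2, $\max_t\sigma_t=O_p(1)$. Also, (\ref{fclt}) applied with $\sigma_t\equiv1$ shows that $n^{-1}\sum_tz_t^2\to1$ in probability. These variables have mean one, so they are uniformly integrable. Since $B$ is continuous, $n^{-1/2}\max_t|z_t|\to0$ in probability. For each $\eta>0$ it follows that
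\[
n^{-1/2}\sum_tE\big(|z_t|\ind\{|z_t|>\eta n^{1/2}\}\big)\le\eta^{-1}E\Big(n^{-1}\sum_tz_t^2\ \ind\{\max_t|z_t|>\eta n^{1/2}\}\Big)\to0 .
\]
Hence $\ell_n\to0$. With bounded $p$th moments, the left-hand side is $O(n^{1-p/2}\eta^{1-p})$, and $\eta=n^{1/p-1/2}$ gives the stated rate. In both cases, let $n\to\infty$ and then $C\to\infty$ in (\ref{bound}).\qed

\subsection{Proof of Theorem 3}

Fix $\psi\in\cS$. We approximate it by a process to which Lemma 1(b) applies. Replacing $\psi$ by $\alpha+(1-\theta)(\psi-\alpha)$ changes $E(\tau\psi)$ by at most $\theta E|\tau|$. We may therefore assume that $3m\le\psi(u)\le1-3m$ for all $u$, for some $m>0$. Fix $\epsilon\in(0,m)$.

\medskip\noindent\emph{Step 1: a continuous functional.} Consider the step processes $\sum_{j<J}f_j(Z)\ind_{(u_j,u_{j+1}]}$, where $0=u_0<\dots<u_J=1$ and $f_j$ is a bounded continuous function of the values of $Z$ at finitely many dates in $[0,u_j]$. Since $\mathbb F$ is the augmented filtration of $Z$, these are dense among the predictable processes in $L^2(\mathsf du\times\mathsf dQ)$.

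The integrand $H$ of $\psi$ satisfies $\int H^2\dd u<\infty$ a.s., and $\sup\sigma<\infty$ a.s. Truncating $H$ and then approximating it, we find step processes $H'$ with $\int(H'-H)^2\dd V$ arbitrarily small in probability. So we can choose one for which
\[
\psi'(u):=\alpha+\sum_{j<J}f_j(Z)\{M(u\wedge u_{j+1})-M(u\wedge u_j)\}
\]
satisfies
\begin{equation}\label{approx}
Q\big(\sup_u|\psi'(u)-\psi(u)|>\epsilon\big)<\epsilon .
\end{equation}
Define $\psi_n'$ by the same formula with $Z_n$ in place of $Z$. Since $Z$ has continuous paths, $(Z_n,\tau_n,\psi_n')\wto(Z,\tau,\psi')$.

\medskip\noindent\emph{Step 2: passing to signs.} Let $K$ bound all $|f_j|$. Put $\gamma_k:=\delta_nf_j(Z_n)$ when $u_j\le T_{k-1}/n<u_{j+1}$. This is a function of $h_{k-1}$. Let $A_k':=\alpha+\sum_{i\le k}\gamma_ie_i$.

We have $\delta_ne_k=\bar d_k$ for $k<N$, and $|\delta_ne_N-\bar d_N|\le2\delta_n$. Hence $A_k'$ differs from $\alpha+\sum_{i\le k}\gamma_id_i/\delta_n$ by at most $K(2\delta_n+O_n)$. The latter sum differs from $\psi_n'(T_k/n)$ only because of dates $u_j$ that fall inside a block. The oscillation of $M_n$ over a block is at most $2\delta_n+O_n$, so each such date contributes at most $2K(2\delta_n+O_n)$. By Lemma 2 and Assumption 3(b),
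\begin{equation}\label{close}
\max_{k\le N}|A_k'-\psi_n'(T_k/n)|\le(2J+1)K(2\delta_n+O_n)\to0\quad\text{in probability.}
\end{equation}

\medskip\noindent\emph{Step 3: enforcing the bounds.} Let $A_k$ be $A_k'$ stopped at its first exit from $[m,1-m]$. Once $K\delta_n\le m$, the process $A_k$ stays in $[0,1]$ for every sequence of signs and histories. It is thus admissible in Lemma 1(b). Lemma 2, applied to the working model, gives
\begin{align*}
E(\tau_n\ind\{p_n^*\le\alpha\})&\ge E^*(\tau_n\ind\{p_n^*\le\alpha\})-2C_n^4\ell_n/\delta_n^3\\
&\ge E^*(\tau_nA_N)-2C_n^4\ell_n/\delta_n^3\ \ge\ E(\tau_nA_N)-4C_n^4\ell_n/\delta_n^3 .
\end{align*}

Take a subsequence attaining $\liminf E(\tau_nA_N)$ along which $(Z_n,\tau_n,\psi_n',A_N)\wto(Z,\tau,\psi',A)$. By (\ref{close}), for each $\eta>0$, the probability that $\psi_n'$ stays at distance more than $3m/2$ from both $0$ and $1$ inside $(0,1)$, while $|A_N-\psi_n'(1)|>\eta$, tends to zero. By the portmanteau theorem, $A=\psi'(1)$ a.s.\ on the event that $\psi'$ stays in $[2m,1-2m]$. With (\ref{approx}), this gives $P(|A-\psi|>\epsilon)<\epsilon$. Uniform integrability then yields
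\[
\liminf E(\tau_nA_N)=E(\tau A)\ge E(\tau\psi)-\epsilon E|\tau|-\sup_{P(G)\le\epsilon}E(|\tau|\ind_G).
\]
Let $\epsilon\to0$, and take the supremum over $\psi$.\qed

\subsection{Proofs of Corollaries 1 and 2}

\emph{Corollary 1.} Let $y$ and $\tilde y$ be the uncapped and capped samples, defined from the same $(\sigma,B)$. They coincide unless $\sup\sigma>\log n$. Hence
\[
E|\tau_n(\tilde y)-L|\le E|L_n(y)\wedge K_n-L|+K_nQ(\sup\sigma>\log n)\to0 .
\]
For Gaussian innovations $\ell_n=O(n^{-1/4})$. So Assumption 3 holds with $\tau=L$ and $C_n=\log n$, for every sequence $\delta_n\to0$ with $\delta_n\ge1/\log n$. Writing $\phi_n$ for the test, its power is
\[
E\{L_n(y)\phi_n(y)\}=E\{\tau_n(\tilde y)\phi_n(\tilde y)\}+o(1).
\]
By Theorem 3, its $\liminf$ is at least $\Pi_\alpha(L)$. Theorem 2 shows that the test is exact, and Theorem 1 gives the matching upper bound. This proves (a).

If the power claim in (b) failed, there would be integers $n_1<n_2<\dots$ with $\log n_j\ge j$ at which the power with $\delta=1/j$ is below $\Pi_\alpha(L)-\epsilon$. Setting $\delta_{n_j}=1/j$, and $\delta_n=1/\log n$ otherwise, contradicts the lower bound just proved. The size claim is Theorem 2.\qed

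\medskip\noindent\emph{Corollary 2.} Here $\mathbb F$ is the Brownian filtration, so $\ind\{\tau>t_\alpha\}\in\cS$ by It\^o's representation theorem. Also $P(p_n^*\le\alpha)\to\alpha$, by (\ref{bound}) with $C=C_n$. Theorem 3 then gives
\[
\limsup E\big[(\tau_n-t_\alpha)(\ind\{\tau_n>t_\alpha\}-\ind\{p_n^*\le\alpha\})\big]\le E(\tau\ind\{\tau>t_\alpha\})-\Pi_\alpha(\tau)\le0 .
\]
The variable in square brackets equals $|\tau_n-t_\alpha|$ when the two decisions differ, and is zero otherwise. The claim follows because $\tau$ has no atom at $t_\alpha$.\qed

\subsection{Proof of Theorem 4}

Write $x:=1/\sigma$, so that $I=\|x\|^2$.

(a) Given $\sigma$, the score $s$ is $N(0,I)$. Thus $c^{-1}E(|L_c-1-cs|\,|\sigma)$ tends to zero as $c\downarrow0$ and is at most $2I^{1/2}$. Hence $E|L_c-1-cs|=o(c)$. Since $E\psi=\alpha$ on $\cS$, we obtain $\Pi_\alpha(L_c)=\alpha+c\Pi_\alpha(s)+o(c)$.

Let $\psi=\alpha+\int H\sigma\dd B\in\cS$. Let $w_0(u):=E(H(u)\sigma(u)|\sigma)$, where the conditioning is on the whole volatility path. By independence this amounts to integrating out $B$, so $w_0$ has a $\mathbb G$-predictable version. Given $\sigma$, the process $B$ is still a Brownian motion. Therefore $E(\psi|\sigma)=\alpha$, and
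\[
E\Big(\psi\int f\dd B\,\Big|\,\sigma\Big)=\int fw_0\dd u
\]
for every $f\in L^2[0,1]$ that is a function of $\sigma$.

If $\|f\|=1$, then $\int f\dd B$ is conditionally $N(0,1)$, and the Neyman--Pearson lemma bounds the left-hand side by $\Phi'(\zeta_\alpha)$. So $\|w_0\|\le\Phi'(\zeta_\alpha)$ a.s. Taking $f=x$ gives $E(\psi s)\le\Phi'(\zeta_\alpha)\Gamma$.

Conversely, let $w$ be $\mathbb G$-predictable with $\|w\|=1$ a.s. Then $\int_0^\cdot w\dd B$ is a time-changed Brownian motion whose clock ends at $1$. It\^o's representation theorem for that Brownian motion shows that $\psi=\ind\{\int w\dd B>\zeta_\alpha\}$ belongs to $\cS$. Conditional joint normality gives $E(\psi s)=\Phi'(\zeta_\alpha)E\int wx\dd u$.

If only $\|w\|\le1$, replace $w$ on $(1-\eta,1]$ by the non-negative constant that makes the norm one. This changes $E\int wx\dd u$ by at most $2E(\int_{1-\eta}^1x^2\dd u)^{1/2}$, which vanishes as $\eta\to0$. So $\Pi_\alpha(s)=\Phi'(\zeta_\alpha)\Gamma$.

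By the Cauchy--Schwarz inequality, $\Gamma\le EI^{1/2}$. If $I$ is $\mathcal G(0)$-measurable, then $w(u)=x(u-)/I^{1/2}$ gives equality. Conversely, suppose that equality holds. For admissible $w$,
\[
\|w-x/I^{1/2}\|^2\le2\Big(1-I^{-1/2}\int wx\dd u\Big),
\]
so a maximizing sequence converges to $x/I^{1/2}$ in $L^2[0,1]$, in probability. Then $x(u)/I^{1/2}$, and hence $I$, is $\mathcal G(u)$-measurable for almost every $u$. By right-continuity, $I$ is $\mathcal G(0)$-measurable.

(b) We may take $w\ge0$. By the martingale property, $E\int wm\mathcal N\dd u=E\{\mathcal N(1)\int wm\dd u\}\le\|m\|$, with equality for $w=m/\|m\|$.

(c) Let $k(i):=1$ for $0\le i<1$, $k(i):=1/(2i^{1/2})$ for $1\le i<R$, and $k(i):=0$ for $i\geq R$. Put
\[
\Lambda:=\int_0^Rk^2\dd i=1+\tfrac14\log R .
\]
For the lower bound, let $I(u):=\int_0^ux^2\dd u'$ and $w(u):=\Lambda^{-1/2}k(I(u))x(u-)$. A change of variables gives
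\[
\|w\|^2=\Lambda^{-1}\int_0^Ik^2\dd i\le1,\qquad\int wx\dd u=\Lambda^{-1/2}\int_0^Ik\dd i=\Lambda^{-1/2}I^{1/2}.
\]
So $\mathrm{eff}(Q)\ge1/\Lambda$ for every $Q$ in the class.

For the upper bound, let $S\in[1,R]$ be independent of $B$, with $P(S>i)=k(i)$. Fix $\epsilon\in(0,1)$, and put $\theta:=(S-\epsilon^2)/(2R-\epsilon^2)\in(0,1)$. Let $x(u)=(2R)^{1/2}$ for $u<\theta$, and $x(u)=\epsilon$ for $u\ge\theta$. Then $I=S$, and
\[
EI^{1/2}=\int_0^R\frac{k(i)}{2i^{1/2}}\dd i=\Lambda .
\]
The filtration $\mathbb G$ is generated by a single jump at $\theta$. So every $\mathbb G$-predictable $w$ agrees on $[0,\theta]$ with a deterministic function $\bar w$, which we set to zero beyond the largest value of $\theta$. That value has positive probability, so $\|w\|\le1$ a.s.\ forces $\|\bar w\|\le1$. Since $P(\theta>u)=k(\epsilon^2+(2R-\epsilon^2)u)$, the Cauchy--Schwarz inequality gives
\[
E\int wx\dd u\le(2R)^{1/2}\int\bar w(u)P(\theta>u)\dd u+\epsilon\le\Big(\frac{2R\Lambda}{2R-\epsilon^2}\Big)^{1/2}+\epsilon .
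\]
Letting $\epsilon\to0$ gives $\inf_Q\mathrm{eff}(Q)\le\Lambda/\Lambda^2=1/\Lambda$.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beare, B.~K. (2018), ``Unit Root Testing with Unstable Volatility'', \emph{Journal of Time Series Analysis} 39, 816--835.

Boswijk, H.~P. (2005), ``Adaptive Testing for a Unit Root with Nonstationary Volatility'', UvA-Econometrics Discussion Paper 2005/07.

Boswijk, H.~P., G. Cavaliere, I. Georgiev and A. Rahbek (2021), ``Bootstrapping Non-Stationary Stochastic Volatility'', \emph{Journal of Econometrics} 224, 161--180; arXiv:2101.03562.

Boswijk, H.~P. and Y. Zu (2018), ``Adaptive Wild Bootstrap Tests for a Unit Root with Non-Stationary Volatility'', \emph{Econometrics Journal} 21, 87--113.

Brannath, W. and P. Bauer (2004), ``Optimal Conditional Error Functions for the Control of Conditional Power'', \emph{Biometrics} 60, 715--723.

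Brannath, W., M. Posch and P. Bauer (2002), ``Recursive Combination Tests'', \emph{Journal of the American Statistical Association} 97, 236--244.

Cavaliere, G. and I. Georgiev (2020), ``Inference Under Random Limit Bootstrap Measures'', \emph{Econometrica} 88, 2547--2574.

Cavaliere, G. and A.~M.~R. Taylor (2009), ``Heteroskedastic Time Series with a Unit Root'', \emph{Econometric Theory} 25, 1228--1276.

Choi, Y., S. Jacewitz and J.~Y. Park (2016), ``A Reexamination of Stock Return Predictability'', \emph{Journal of Econometrics} 192, 168--189.

El Karoui, N. and M.-C. Quenez (1995), ``Dynamic Programming and Pricing of Contingent Claims in an Incomplete Market'', \emph{SIAM Journal on Control and Optimization} 33, 29--66.

El-Yaniv, R., A. Fiat, R.~M. Karp and G. Turpin (2001), ``Optimal Search and One-Way Trading Online Algorithms'', \emph{Algorithmica} 30, 101--139.

F\"ollmer, H. and P. Leukert (1999), ``Quantile Hedging'', \emph{Finance and Stochastics} 3, 251--273.

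Hansen, B.~E. (1995), ``Regression with Nonstationary Volatility'', \emph{Econometrica} 63, 1113--1132.

Ibragimov, R., J. Kim and A. Skrobotov (2024), ``New Robust Inference for Predictive Regressions'', \emph{Econometric Theory} 40.

Jones, O.~D. and D.~A. Rolls (2011), ``A Characterisation of, and Hypothesis Test for, Continuous Local Martingales'', \emph{Electronic Communications in Probability} 16, 638--651.

Kramkov, D.~O. (1996), ``Optional Decomposition of Supermartingales and Hedging Contingent Claims in Incomplete Security Markets'', \emph{Probability Theory and Related Fields} 105, 459--479.

M\"uller, H.-H. and H. Sch\"afer (2004), ``A General Statistical Principle for Changing a Design Any Time During the Course of a Trial'', \emph{Statistics in Medicine} 23, 2497--2508.

Nelson, D.~B. (1990), ``ARCH Models as Diffusion Approximations'', \emph{Journal of Econometrics} 45, 7--38.

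R\"uschendorf, L. (2009), ``On the Distributional Transform, Sklar's Theorem, and the Empirical Copula Process'', \emph{Journal of Statistical Planning and Inference} 139, 3921--3927.

Takeuchi, K., A. Takemura and M. Kumon (2009), ``New Procedures for Testing Whether Stock Price Processes Are Martingales'', arXiv:0907.3273.

\endgroup
\end{document}
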